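# The Minimax Regret of Federated Zeroth-Order Online Optimization with Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated online optimization with two-point feedback, $N$ devices act in $\mathbb R^d$ for $T$ steps, see two loss values per step, and communicate once every $H$ steps. Known regret bounds against an adaptive adversary grow with $H$, and it has been open whether they must. We show that the minimax regret for normalized Lipschitz convex losses is

$$\Theta\Big(\sqrt{T\,\min\big\{T,\ 1+d/N+\min\{H,\ d,\ \zeta\sqrt{dH}\}\big\}}\Big),$$

where $\zeta$ measures the heterogeneity of the losses. The lower bound holds for all parameters. It is matched at every horizon when the heterogeneity is unrestricted or the losses are linear, and in all other cases once $T\ge(dH)^9$. The upper bound combines local zeroth-order updates with a smoothing distribution that the server learns. Against an oblivious adversary, the same algorithm has a leading regret term independent of $H$, so the two adversaries can differ by a factor of order $\sqrt d$.

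## I. Introduction

Many federated systems learn while they are deployed. A recommender running on a phone, for example, is judged on every decision it makes, and it sees only the outcomes of the decisions it tried. Its future losses may also depend on its past behavior. Since communication is expensive, each device makes many decisions between two exchanges with the server.

For a fixed smooth objective, the FedZO algorithm of Fang et al. [1] shows how to use these intervals. Each device takes several steps along zeroth-order estimates of the gradient of a smoothed loss, and smoothness makes the resulting drift between devices a lower-order error. This gives a linear speedup in the number of devices with infrequent communication.

The adversarial problem, which [1] does not consider, was formulated by Patel et al. [2]. They obtained a linear speedup with two-point feedback in high dimension. Their bounds contain terms that grow with the communication interval $H$, and they left open whether these terms are necessary. To our knowledge, no lower bound depending on $H$ was known in this model. For nonsmooth losses, it was also unknown whether similarity between the devices helps at all.

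### A. Main Contributions

Two difficulties stand in the way of the minimax rate. First, a device receives its own feedback at once. The usual lower bound for delayed feedback, which repeats one random loss for $H$ steps, therefore fails, because the device profits from the repetition. Second, the drift argument of FedZO needs smoothness. Smoothing a nonsmooth loss enough for that argument creates a bias larger than the target regret.

We resolve both difficulties.

- We prove a lower bound in terms of $d$, $N$, $H$, $T$ and $\zeta$. The adversary subtracts from each loss whatever the device has learned about it. The Lipschitz and heterogeneity constraints hold almost surely, and no logarithmic factor is lost.
- We give a FedZO-type algorithm that shrinks the smoothing and the learning rate together, and only in directions where it has observed curvature. For fixed $d$ and $H$, the extra cost of smoothing is polylogarithmic in $T$.
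- We deduce the minimax regret and the largest $H$ that permits a linear speedup. We also separate adaptive from oblivious adversaries.

### B. Related Works

Two-point feedback was introduced in [4], and the rate $\sqrt{dT}$ for one learner was developed in [5], [6]. The closest work to ours is [2]; see also [3, Ch. 7]. Table I compares the results. The term $\zeta\sqrt{dH}$ already appears in the upper bounds of [2] for linear and smooth losses. What is new here is that it is necessary, and that it is attainable without smoothness.

Existing lower bounds for limited communication concern other models. The result of [7] is for stochastic first-order optimization. In [8], [9], the learner's own feedback is delayed. In [10], each learner is charged for losses held by other learners.

Several of our tools have earlier sources. Smoothing at two scales is used in [5]. Updating a Gaussian covariance by damped Hessian estimates comes from the second-order bandit methods of [11]–[13], and our Lemma 3 is a variant of the quadratic lower bounds used in that line of work. Lower bounds based on losses that the learner cannot predict are classical [14]. Lemma 5 uses the score identity behind the van Trees inequality [15]. Lemma 6 is an entropy version of the iterated elimination in the critical path theorem of Kajii and Morris [16]; see also [17].

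### C. Organization

Section II gives the model and the algorithm. Sections III and IV state the upper and lower bounds, and Section V concludes. All proofs of theorems are in the Appendix.

**Notation:** We write $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$ and $\|x\|_A^2=x^\top Ax$. The Frobenius norm is $\|\cdot\|_F$, and $\operatorname{sym}(A)=(A+A^\top)/2$. Scalar functions act on symmetric matrices through their eigenvalues. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## II. Federated Zeroth-Order Online Optimization

### A. Problem Formulation

We use the model of [2]. There are $R$ rounds of $H$ steps, and $T=HR$. A step is written $t=(r,k)$ with $0\le k<H$.

At step $t$, an *adaptive* adversary chooses losses $f_t^1,\dots,f_t^N$, knowing the algorithm and all earlier queries. An *oblivious* adversary fixes all losses in advance. Device $i$ then queries two points $y_t^{i,1},y_t^{i,2}\in\mathbb R^d$ and observes the values of $f_t^i$ there.

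The *view* of a device consists of its own earlier queries and values, together with those of all devices in earlier rounds. The device draws its queries with fresh independent randomness from a distribution determined by its view. Queries must have finite expected norm. The regret is

$$\mathrm{Reg}=\sum_t\operatorname{avg}_i\frac{f_t^i(y_t^{i,1})+f_t^i(y_t^{i,2})}2-\min_{\|u\|\le B}\sum_t\operatorname{avg}_if_t^i(u).$$

**Assumption 1.** Each $f_t^i$ is convex, differentiable and $G$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** For all $t$ and $x$, we have $\operatorname{avg}_i\|\nabla f_t^i(x)-\operatorname{avg}_j\nabla f_t^j(x)\|^2\le\zeta^2$.

We normalize $G=B=1$. For general values, multiply the regret by $GB$ and replace $\zeta$ by $\zeta/G$. Assumption 2 is vacuous for $\zeta\ge1$. The minimax regret is the infimum over algorithms of the supremum over adaptive adversaries of $\mathbb E\,\mathrm{Reg}$. Throughout,

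$$V=1+\frac dN,\qquad Q=\min\big\{T,\ V+\min\{H,d,\zeta\sqrt{dH}\}\big\}.$$

### B. Preliminaries on Gradient and Hessian Estimators

Let $f$ satisfy Assumption 1, and let $h(x)$ be the average of $f$ over the ball of radius $\mu$ around $x$. Then $h$ satisfies Assumption 1 and $f\le h\le f+\mu$. For a fixed point $X$ and $v$ uniform on the unit sphere, it is shown in [6] that

$$\hat g=\frac d{2\mu}\big(f(X+\mu v)-f(X-\mu v)\big)v\quad\text{satisfies}\quad\mathbb E\hat g=\nabla h(X),\quad\mathbb E\|\hat g\|^2\lesssim d.\tag{1}$$

Now take $X=x+Sz$, where $z\sim\mathcal N(0,I)$ and $S\succeq\sigma I$ is symmetric. For $\phi$ of polynomial growth, differentiating the Gaussian density gives

$$S\,\nabla_x\mathbb E\phi(X)=\mathbb E[\phi(X)z],\qquad S\big(\nabla_x^2\mathbb E\phi(X)\big)S=\mathbb E[\phi(X)(zz^\top-I)].\tag{2}$$

Put $F(x)=\mathbb Eh(X)$ and $K=\nabla^2F(x)\succeq0$. Applying (2) to $\nabla h$ gives $KS=\mathbb E[\nabla h(X)z^\top]$. By Bessel's inequality,

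$$\|KS\|_F\le1,\qquad\|K\|_F\le1/\sigma,\qquad\operatorname{tr}K\le\sqrt d/\sigma.\tag{3}$$

Averaging over both $z$ and $v$, we have $\mathbb E\hat g=\nabla F(x)$, and

$$\hat K=\operatorname{sym}(\hat gz^\top S^{-1})\quad\text{satisfies}\quad\mathbb E\hat K=K,\quad\mathbb E\|\hat K\|_F^2\lesssim d^2/\sigma^2.\tag{4}$$

### C. FedZO with Adaptive Smoothing

Given a learning rate $\eta$, set

$$\mu=\eta,\quad\sigma=\frac\eta{\sqrt d},\quad\kappa=dH\sqrt{d+H},\quad s=\kappa\sigma,\quad\ell=H\sqrt d+2\sqrt{\ln T},\quad\lambda=\frac\sigma{2\ell}.$$

Note that $\kappa^2\ge2$. Let $\operatorname{clip}$ denote truncation to $[1,\kappa^2]$.

**Algorithm 1.** Start from $m_1=0$ and $\Lambda_1=2I$. Round $r$ has four phases.

- *Global Model Dissemination:* The server sends $m_r$ and $\Lambda_r$. Each device sets $x_{r,0}^i=m_r$ and $S_r=s\Lambda_r^{-1/2}$.
- *Local Model Update:* At step $(r,k)$, device $i$ draws fresh $z$ and $v$ and queries $x_{r,k}^i+S_rz\pm\mu v$. It forms $\hat g_{r,k}^i$ and $\hat K_{r,k}^i$ by (1) and (4), and sets
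$$x_{r,k+1}^i=x_{r,k}^i-\eta\Lambda_r^{-1}\hat g_{r,k}^i.$$
- *Local Model Uploading:* Device $i$ sends $x_{r,H}^i$ and $\sum_k\hat K_{r,k}^i$.
- *Global Model Update:* With $\hat J_r=\sum_k\operatorname{avg}_i\hat K_{r,k}^i$, the server sets
$$m_{r+1}=\operatorname*{arg\,min}_{\|x\|\le1}\|x-\operatorname{avg}_ix_{r,H}^i\|_{\Lambda_r},\qquad\Lambda_{r+1}=\operatorname{clip}(\Lambda_r+\eta\lambda\hat J_r).$$

Thus $\sigma I\preceq S_r\preceq sI$ in every round. The draws $z$ and $v$ can be recovered from the queries, so the algorithm belongs to the model above.

## III. Regret Analysis

### A. With Local Updates

**Theorem 1.** *Let Assumptions 1 and 2 hold, and take $\eta=(T(V+\zeta\sqrt{dH}))^{-1/2}$. Against every adaptive adversary, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}\lesssim\sqrt{T\big(V+\zeta\sqrt{dH}\big)}+\Gamma,\qquad\Gamma=d^{5/2}H^2(d+H)\big(H\sqrt d+\sqrt{\ln T}\big)\ln(2dH).$$

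*For linear losses, $\Gamma$ can be dropped. Against an oblivious adversary, Assumption 2 is not needed, and $\zeta$ can be replaced by $0$ both in $\eta$ and in the bound.*

*Proof.* See Appendix A. ∎

We have $\Gamma\le2(dH)^4(1+\sqrt{\ln T})\ln(2dH)$. Hence $\Gamma\lesssim\sqrt T$ whenever $T\ge(dH)^9$.

### B. Without Local Updates or Without Communication

The other two regimes are covered by standard methods, which we analyze for completeness.

**Theorem 2.** *Let Assumption 1 hold and let the adversary be adaptive. Projected gradient descent with estimator (1) and one update per round achieves $\mathbb E\,\mathrm{Reg}\lesssim\sqrt{T(H+d/N)}$. Running it separately on each device, with one update per step, achieves $\mathbb E\,\mathrm{Reg}\lesssim\sqrt{Td}$.*

*Proof.* See Appendix B. ∎

## IV. Lower Bound and Minimax Regret

**Theorem 3.** *For all $d,N,H,R\ge1$, all $\zeta\ge0$ and every algorithm, there is an adaptive adversary whose losses are linear, satisfy Assumptions 1 and 2, and force $\mathbb E\,\mathrm{Reg}\gtrsim\sqrt{TQ}$.*

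*Proof.* See Appendix C. ∎

Always querying the origin gives regret at most $T$. Taking the best of this bound and Theorems 1 and 2 yields our main conclusion.

**Corollary 1.** *The minimax regret is $\Theta(\sqrt{TQ})$ in each of the following cases:*

1. *convex losses and any horizon, if $\zeta^2\ge\min\{H/d,d/H\}$, which includes unrestricted heterogeneity;*
2. *convex losses and any $\zeta$, if $T\ge(dH)^9$;*
3. *linear losses, with any $\zeta$ and any horizon.*

**Table I.** Bounds against adaptive adversaries. An entry $q$ stands for regret of order $\sqrt{Tq}$.

| Result | Losses | $q$ |
|---|---|---|
| No communication [6] | convex | $d$ |
| FedOSGD [2] | convex | $V+H\sqrt d$ |
| FedOSGD [2] | linear | $V+\zeta\sqrt{dH}+\zeta^2H$ |
| No local updates (Theorem 2) | convex | $V+H$ |
| Algorithm 1, for $T\ge(dH)^9$ | convex | $V+\zeta\sqrt{dH}$ |
| Lower bound (Theorem 3) | linear | $Q$ |

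**Remark 1.** Suppose that $1\ll N\le d\le T$ and Corollary 1 applies. Then the linear speedup $\sqrt{Td/N}$ is attainable exactly when

$$H\lesssim\max\Big\{\frac dN,\ \frac d{\zeta^2N^2}\Big\}.$$

With unrestricted heterogeneity, one of the two methods in Theorem 2 is always optimal, unless the regret is of order $T$. Combining local updates with communication can help only when $\zeta^2\ll\min\{H/d,d/H\}$.

**Remark 2.** Take $N=H=d$ and $T\ge d^{18}$, with unrestricted heterogeneity. Theorem 1 gives regret $O(\sqrt T)$ against oblivious adversaries. Against adaptive adversaries the minimax regret is $\Theta(\sqrt{dT})$, the same as with no communication.

## V. Conclusion

We determined the cost of infrequent communication in adversarial federated optimization with two-point feedback. One regime remains open: nonlinear losses with both $\zeta^2<\min\{H/d,d/H\}$ and $T<(dH)^9$. Our upper and lower bounds are valid there but need not match, and we have not optimized the exponent $9$. Algorithm 1 also exchanges $d\times d$ matrices, and we do not know whether vectors suffice.

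## Appendix

The lemmas are stated where they are used and proved in Appendix D. Suprema over $u$ are taken over the unit ball. We assume $f_t^i(0)=0$ in the upper bounds, since adding constants changes neither the regret nor the algorithms.

### A. Proof of Theorem 1

Let $h_t^i$ and $F_t^i$ be the smoothings of $f_t^i$ from Section II-B, with $S=S_r$. Put

$$g_t^i=\nabla F_t^i(x_t^i),\qquad J_r=\sum_k\operatorname{avg}_i\nabla^2F_{r,k}^i(x_{r,k}^i)\succeq0,$$

$$\mathcal L(u)=\sum_t\operatorname{avg}_i\langle g_t^i,x_t^i-u\rangle,\qquad\mathcal D(u)=\frac1{2\eta}\sum_r\big(\|m_r-u\|_{\Lambda_r}^2-\|m_{r+1}-u\|_{\Lambda_r}^2\big).$$

Within a round we omit $r$ and write $n_k^i=\sum_{j<k}(\hat g_j^i-g_j^i)$. The first lemma collects second moments.

**Lemma 1.** *In every round,*

$$\mathbb E\|n_k^i\|^2\lesssim dH,\qquad\mathbb E\Big\|\sum_{j<k}\hat g_j^i\Big\|^2\lesssim H(H+d),\qquad\mathbb E\|\operatorname{avg}_i\hat g_k^i\|^2\lesssim V,$$

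$$\mathbb E\Big\|\sum_k\operatorname{avg}_i\hat g_k^i\Big\|^2\lesssim H^2+\frac{Hd}N,\qquad\mathbb E\|\lambda(\hat J_r-J_r)\|_F^2\lesssim\frac dN,\qquad\mathbb E\|\lambda\hat J_r\|_F^2\lesssim V.$$

*Moreover, $\mathbb E\|\sum_t\operatorname{avg}_i(\hat g_t^i-g_t^i)\|^2\lesssim Td/N$.*

The second lemma controls the drift of the local models.

**Lemma 2.** *We have $\mathbb E\sup_u[\mathcal L(u)-\mathcal D(u)]\lesssim\sqrt{TV}+\eta T(V+\zeta\sqrt{dH})$. For an oblivious adversary, this holds without Assumption 2 and without the term in $\zeta$.*

The third shows that the smoothing bias comes with a compensating negative quadratic term.

**Lemma 3.** *Let $h$, $F$ and $K=\nabla^2F(x)$ be as in Section II-B, with $\sigma I\preceq S\preceq sI$. For all $x\in\mathbb R^d$ and $\|m\|,\|u\|\le1$,*

$$F(x)-h(u)\le\langle\nabla F(x),x-u\rangle+\operatorname{tr}(S^2K)-\lambda\|m-u\|_K^2+\frac{3\|x-m\|}\ell+2\eta+\frac{4+2\kappa\eta}T.$$

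The fourth shows that this quadratic term pays for the changes in $\Lambda_r$, and that these changes keep the total bias small.

**Lemma 4.** *If $\eta^2TV\le1$, then*

$$\mathbb E\sup_u\Big[\mathcal D(u)-\lambda\sum_r\|m_r-u\|_{J_r}^2\Big]\lesssim\frac1\eta,\qquad\mathbb E\sum_r\operatorname{tr}(S_r^2J_r)\lesssim\eta T+\Gamma.$$

The average loss of the two queries $X\pm\mu v$ is at most $h_t^i(X)+\mu$, whose conditional mean is $F_t^i(x_t^i)+\mu$. Also $f_t^i(u)\ge h_t^i(u)-\mu$. Therefore

$$\mathbb E\,\mathrm{Reg}\le2\eta T+\mathbb E\sup_u\sum_t\operatorname{avg}_i\big(F_t^i(x_t^i)-h_t^i(u)\big).\tag{5}$$

Apply Lemma 3 to each summand with $m=m_r$. By Lemma 1, $\mathbb E\|x_t^i-m_r\|\lesssim\eta\sqrt{H(H+d)}\lesssim\eta\ell$. The last three terms in Lemma 3 therefore contribute $O(\eta T+\kappa)$ in total, and $\kappa\lesssim\Gamma$. Lemmas 2 and 4 bound the other terms, giving

$$\mathbb E\,\mathrm{Reg}\lesssim\frac1\eta+\eta T\big(V+\zeta\sqrt{dH}\big)+\Gamma.$$

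Substituting $\eta$ proves the main claim. The oblivious case is identical, with the term in $\zeta$ removed.

For linear losses, the sum in (5) equals $\mathcal L(u)$ and $J_r=0$. Only Lemma 2 and the first bound of Lemma 4 are then needed, so $\Gamma$ does not arise. ∎

### B. Proof of Theorem 2

Take $\mu=1/T$ and $m_1=0$. In round $r$, every device uses (1) at $X=m_r$. The server projects $m_r-\eta\sum_k\operatorname{avg}_i\hat g_{r,k}^i$ onto the unit ball to obtain $m_{r+1}$. The gradient bounds of Lemma 1 hold with $g_t^i=\nabla h_t^i(m_r)$, by the same proof. Convexity and the usual telescoping of $\|m_r-u\|^2$ give

$$\mathbb E\,\mathrm{Reg}\le2+\frac1{2\eta}+\frac\eta2\sum_r\mathbb E\Big\|\sum_k\operatorname{avg}_i\hat g_{r,k}^i\Big\|^2+\mathbb E\Big\|\sum_t\operatorname{avg}_i(\hat g_t^i-g_t^i)\Big\|.$$

Choosing $\eta=(T(H+d/N))^{-1/2}$ proves the first claim. For the second, apply the first with $N=H=1$ on each device. Allowing each device its own comparator can only increase the regret. ∎

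### C. Proof of Theorem 3

We construct randomized adversaries. Fixing their random draws in the best way gives deterministic adaptive ones.

Each loss will be linear, with a gradient whose conditional mean is zero given the device's view and current queries. The expected loss of the algorithm is then zero, so $\mathbb E\,\mathrm{Reg}$ is the expected norm of the sum over time of the device-averaged gradients. We bound this norm using Hölder's inequality,

$$\mathbb E\|M\|\ge(\mathbb E\|M\|^2)^{3/2}\big/(\mathbb E\|M\|^4)^{1/2}.\tag{6}$$

If $M$ is a sum of $n$ martingale differences of norm at most $a$, then

$$\mathbb E\|M\|^4\le4n^2a^4.\tag{7}$$

Indeed, expanding the fourth power shows that an increment raises the fourth moment by at most $8a^2\mathbb E\|M_j\|^2+3a^4\le(8j+3)a^4$, where $M_j$ is the sum of the first $j$ increments.

#### 1) The term $V$

Split time into blocks of length $L=\min\{T,1+\lfloor d/(4N)\rfloor\}$, and use zero losses on any leftover steps. For each block, draw an independent $\theta$ uniformly from the unit sphere. Let $P_t$ be the orthogonal projection onto the span of all queries made in the block before step $t$. Every device receives the loss $\langle(I-P_t)\theta,x\rangle$, so Assumption 2 holds for every $\zeta$.

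By induction, the values observed before step $t$ reveal exactly $P_t\theta$. Given these values and the queries, $\theta$ is uniform among the unit vectors with that projection. The gradient therefore has conditional mean zero.

Reveal the queried directions one at a time. By symmetry, $\|(I-P)\theta\|^2/(d-\operatorname{rank}P)$ is a martingale with mean $1/d$. Since $\operatorname{rank}P_t\le2N(L-1)\le d/2$, we get $\mathbb E\|(I-P_t)\theta\|^2\ge1/2$.

The sum $Y$ of the gradients in a block thus has $\mathbb E\langle Y,\theta\rangle\ge L/2$, so $\mathbb E\|Y\|^2\ge L^2/4$. The $\lfloor T/L\rfloor$ block sums are martingale differences of norm at most $L$. By (6) and (7),

$$\mathbb E\,\mathrm{Reg}\gtrsim\sqrt{TL}\gtrsim\sqrt{T\min\{T,V\}}.\tag{8}$$

#### 2) The communication term: an auxiliary run

It remains to force regret of order $\sqrt{TQ_1}$, where $Q_1=\min\{H,d,\zeta\sqrt{dH}\}$. By (8), we may assume $Q_1\ge10^4$. Set

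$$q=Q_1/10^4\ge1,\qquad\varepsilon^2=q/H,\qquad\nu=\varepsilon^2/d.$$

These choices give

$$d\ge10^4,\qquad\varepsilon\le1/100,\qquad2500\,\nu q\le\min\{\zeta^2,\varepsilon^2/4\}.\tag{9}$$

Fix a round. Independently of the past, draw a signal $\theta\sim\mathcal N(0,\nu I)$ and independent vectors $w_0,\dots,w_{H-1}$ uniform on the unit ball. We first run the algorithm for this round on auxiliary linear losses with gradients $\frac12(\theta+w_k-c_k^i)$, where $c_k^i$ is defined below. These losses may violate the assumptions, so we extend the algorithm arbitrarily to views on which it is undefined.

Let $U_k^i$ be a $d\times2$ matrix with orthonormal columns, chosen as a measurable function of the two queries of device $i$, whose range contains both queries. Let $\mathcal G_k^i$ be generated by everything in earlier rounds and, for $j<k$, by the queries of device $i$ and the vectors

$$o_j^i=(U_j^i)^\top(\theta+w_j).$$

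The vector $c_k^i$ will be $\mathcal G_k^i$-measurable. The view of device $i$ is then $\mathcal G_k^i$-measurable as well. Put $b_k^i=\mathbb E[\theta\mid\mathcal G_k^i]$.

**Lemma 5.** *For any such choice of the $c_k^i$, we have $\mathbb E\max_k\|b_k^i\|^2\le12\nu q$. Moreover, for any event $A$, wherever $p=\mathbb P(A\mid\mathcal G_k^i)$ is positive,*

$$\big\|\mathbb E[\theta1_A\mid\mathcal G_k^i]/p-b_k^i\big\|^2\le2\nu\ln(1/p).$$

Taking $c_k^i=b_k^i$ would satisfy the assumptions only in mean square. The adversary must therefore abandon the round on certain outcomes. But the fact that it has not done so is itself information, and it shifts the posterior means. The next lemma provides a stopping rule for which this shift is small.

**Lemma 6.** *Given $\sigma$-fields $\mathcal G^1,\dots,\mathcal G^N$, define*

$$p^i(A)=\mathbb P(A\mid\mathcal G^i),\qquad\Phi(A)=\mathbb P(A)+\operatorname{avg}_i\mathbb E[p^i(A)\ln p^i(A)].$$

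*Then $\Phi(A)\le\mathbb P(A)$, and enlarging the $\sigma$-fields cannot decrease $\Phi(A)$. For any events $A$ and $C$, one can intersect $A\cap C$ with an event in $\sigma(\mathcal G^1,\dots,\mathcal G^N)$ to obtain $A'$ with*

$$\Phi(A')\ge\Phi(A)-2\mathbb P(A\setminus C),\qquad\operatorname{avg}_i\ln\frac1{p^i(A')}\le2\quad\text{a.s. on }A'.$$

Start with $A_{-1}$ equal to the whole sample space. At step $k$, let $A_k$ be the event that Lemma 6 produces from the $\sigma$-fields $\mathcal G_k^i$, the event $A=A_{k-1}$ and

$$C_k=\big\{\|\theta\|\le10\varepsilon,\ \operatorname{avg}_i\|b_k^i\|^2\le1200\,\nu q\big\}.$$

Then define

$$c_k^i=\frac{\mathbb E[\theta1_{A_k}\mid\mathcal G_k^i]}{\mathbb P(A_k\mid\mathcal G_k^i)},$$

with $c_k^i=0$ where the denominator vanishes. These definitions involve only $\theta$ and the steps before $k$, so the recursion is well defined.

Markov's inequality and Lemma 5 give $\mathbb P(\bigcup_kC_k^c)\le1/50$. The sets $A_{k-1}\setminus C_k$ are disjoint subsets of this union, and $\Phi(A_{-1})=1$. Chaining Lemma 6 over $k$ therefore gives

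$$\mathbb P(A_{H-1})\ge1-1/25.\tag{10}$$

Since $\|\theta\|\le10\varepsilon$ on $A_k$, we have $\|c_k^i\|\le10\varepsilon$. By Lemmas 5 and 6 and by (9), almost surely on $A_k$,

$$\operatorname{avg}_i\|c_k^i\|^2\le2\operatorname{avg}_i\|b_k^i\|^2+2\operatorname{avg}_i\|c_k^i-b_k^i\|^2\le2400\nu q+8\nu\le\min\{\zeta^2,\varepsilon^2/4\}.\tag{11}$$

#### 3) The communication term: the adversary

The actual adversary gives device $i$ the linear loss with gradient

$$\gamma_k^i=\tfrac12\,1_{A_k}\,(\theta+w_k-c_k^i).$$

Couple the actual and auxiliary runs through the same device randomness. On $A_{k-1}$ they agree up to and including the queries of step $k$. The adversary can thus evaluate $1_{A_k}$ and $c_k^i$ from its own draws and the earlier queries. Outside $A_{k-1}$ it plays zero for the rest of the round.

We have $\|\gamma_k^i\|\le(1+20\varepsilon)/2\le1$, and (11) gives Assumption 2. On the exceptional null set we use zero losses.

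The vector $w_k$ has mean zero and is independent of $\theta$ and of all earlier steps. Together with the definition of $c_k^i$, this gives $\mathbb E[\gamma_k^i\mid\mathcal G_k^i]=0$. Given $\mathcal G_k^i$, the auxiliary queries of device $i$ are independent of $\gamma_k^i$, and they equal the actual queries whenever $\gamma_k^i\ne0$. The expected loss of the algorithm is therefore zero.

Let $Y=2\sum_k\operatorname{avg}_i\gamma_k^i$. We have $\mathbb E[1_{A_k}\langle c_k^i,\theta\rangle]=\mathbb E[1_{A_k}\|c_k^i\|^2]$ and $\mathbb E\|\theta\|^4\le3\varepsilon^4$. By (10), (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle Y,\theta\rangle=\sum_k\mathbb E\big[1_{A_k}\big(\|\theta\|^2-\operatorname{avg}_i\|c_k^i\|^2\big)\big]\ge H\varepsilon^2\Big(1-\frac{\sqrt3}5-\frac14\Big)\ge0.4\,H\varepsilon^2.$$

Since $\mathbb E\|\theta\|^2=\varepsilon^2$, it follows that $\mathbb E\|Y\|^2\ge0.16\,Hq$.

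Repeat the construction in every round, and let $M$ be the sum of the $R$ vectors $Y$. They are martingale differences, so $\mathbb E\|M\|^2\ge0.16\,Tq$.

For the fourth moment, split $M$ into two martingales. The terms $1_{A_k}(\theta-\operatorname{avg}_ic_k^i)$, summed within each round, give $R$ increments of norm at most $20\varepsilon H$. The terms $1_{A_k}w_k$ give $T$ increments of norm at most $1$. By (7), $\mathbb E\|M\|^4\lesssim(Tq)^2+T^2\lesssim(Tq)^2$. Now (6) yields

$$\mathbb E\,\mathrm{Reg}=\tfrac12\mathbb E\|M\|\gtrsim\sqrt{TQ_1}.$$

The better of this adversary and the one in (8) proves the theorem. ∎

### D. Proof of Lemmas

#### 1) Proof of Lemma 1

The losses of step $t$ are chosen before the draws of that step. The estimation errors are therefore martingale differences in time and conditionally independent across devices, so their second moments add. The gradient bounds follow from (1) and $\|g_t^i\|\le1$.

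By (3) and (4), $\|J_r\|_F\le H/\sigma$ and $\mathbb E\|\hat J_r-J_r\|_F^2\lesssim Hd^2/(N\sigma^2)$. The matrix bounds follow because $\lambda\le\sigma/(H\sqrt d)$. ∎

#### 2) Proof of Lemma 2

Fix a round. Put $\bar x_k=\operatorname{avg}_ix_k^i$, $\bar g_k=\operatorname{avg}_ig_k^i$, $e_k=\operatorname{avg}_i\hat g_k^i$ and $\delta_k^i=g_k^i-\bar g_k$. Then

$$\operatorname{avg}_i\langle g_k^i,x_k^i-u\rangle=\langle e_k,\bar x_k-u\rangle+\langle\bar g_k-e_k,\bar x_k-u\rangle+\operatorname{avg}_i\langle\delta_k^i,x_k^i-\bar x_k\rangle.\tag{12}$$

Since $\bar x_{k+1}=\bar x_k-\eta\Lambda^{-1}e_k$, the first term equals

$$\frac{\|\bar x_k-u\|_\Lambda^2-\|\bar x_{k+1}-u\|_\Lambda^2}{2\eta}+\frac\eta2\|e_k\|_{\Lambda^{-1}}^2.$$

The server's projection does not increase the $\Lambda$-distance to $u$. The sum of the first terms over all steps is thus at most $\mathcal D(u)$ plus a quantity, independent of $u$, of mean $O(\eta TV)$.

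In the second term, the part involving $\bar x_k$ has mean zero. By Lemma 1, the sum of the parts involving $u$ has expected supremum $O(\sqrt{Td/N})$.

The third term does not depend on $u$. Since $\operatorname{avg}_i\delta_k^i=0$, it equals

$$-\eta\operatorname{avg}_i\Big\langle\delta_k^i,\Lambda^{-1}\sum_{j<k}\delta_j^i\Big\rangle-\eta\operatorname{avg}_i\langle\delta_k^i,\Lambda^{-1}n_k^i\rangle.\tag{13}$$

Summed over the round, the first part of (13) is

$$\frac\eta2\operatorname{avg}_i\Big(\sum_k\|\delta_k^i\|_{\Lambda^{-1}}^2-\Big\|\sum_k\delta_k^i\Big\|_{\Lambda^{-1}}^2\Big)\le\frac{\eta H}2.$$

For the second part, let $\tilde\delta_k^i=\nabla F_k^i(m_r)-\operatorname{avg}_j\nabla F_k^j(m_r)$. The bound $\|KS\|_F\le1$ in (3) holds at every point, so

$$\|g_k^i-\nabla F_k^i(m_r)\|\le\|S^{-1}(x_k^i-m_r)\|\le\frac\eta s\Big\|\sum_{j<k}\hat g_j^i\Big\|.$$

As $s=\eta H\sqrt{d(d+H)}$, Lemma 1 gives $\mathbb E\operatorname{avg}_i\|\delta_k^i-\tilde\delta_k^i\|^2\lesssim1/(dH)$. Since $\mathbb E\|n_k^i\|^2\lesssim dH$, replacing $\delta$ by $\tilde\delta$ in the second part of (13) costs $O(\eta)$ per step in expectation.

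All devices use the same smoothing distribution, so Assumption 2 and Jensen's inequality give $\operatorname{avg}_i\|\tilde\delta_k^i\|^2\le\zeta^2$. The remaining term thus has mean $O(\eta\zeta\sqrt{dH})$ per step. For an oblivious adversary its mean is zero, because $\tilde\delta_k^i$ and $\Lambda$ are determined at the start of the round. ∎

#### 3) Proof of Lemma 3

Let $\Delta(y)=h(u)-h(y)-\langle\nabla h(y),u-y\rangle$, so that $0\le\Delta(y)\le2\|u-y\|$. Put $X=x+Sz$ and $\tau(x)=\operatorname{tr}(S^2\nabla^2F(x))$. By (2), $\tau(x)=\mathbb E\langle\nabla h(X),Sz\rangle$. Hence

$$\Psi(x):=\mathbb E\Delta(X)=h(u)-F(x)-\langle\nabla F(x),u-x\rangle+\tau(x).\tag{14}$$

We need a lower bound on $\Psi(x)$. Let $a=u-m$. If $a=0$, then $\Psi\ge0$ suffices. Otherwise, differentiating (14) in direction $a$ gives

$$a^\top K(u-x)=\partial_a\tau-\partial_a\Psi.$$

By (2) and $\|a\|\le2$,

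$$|\partial_a\tau|=\big|\mathbb E[\langle\nabla h(X),a\rangle(\|z\|^2-d)]\big|\le3\sqrt d,$$

$$|\partial_a\Psi|=\big|\mathbb E[\Delta(X)\langle S^{-1}a,z\rangle]\big|\le\frac2\sigma\mathbb E[\Delta(X)|\xi|],$$

where $\xi=\langle S^{-1}a,z\rangle/\|S^{-1}a\|$ is standard normal.

We have $\mathbb E(|\xi|-\ell)_+^2\le e^{-\ell^2/2}\le T^{-2}$ and $s\sqrt d=\kappa\eta$. Using $\Delta\ge0$ and the Cauchy–Schwarz inequality,

$$\mathbb E[\Delta(X)|\xi|]\le\ell\,\Psi(x)+\frac{2(2+\|x-m\|+\kappa\eta)}T.$$

By (3), $\|a\|_K^2\le a^\top K(u-x)+2\|x-m\|/\sigma$. Combining these bounds and multiplying by $\lambda=\sigma/(2\ell)$, with $\ell\ge1$, gives

$$\lambda\|a\|_K^2\le\Psi(x)+\frac{3\|x-m\|}\ell+2\eta+\frac{4+2\kappa\eta}T.$$

Substituting (14) completes the proof. ∎

#### 4) Proof of Lemma 4

If $\phi'$ is $2$-Lipschitz and $A,E$ are symmetric, then

$$\operatorname{tr}\phi(A+E)\le\operatorname{tr}\phi(A)+\operatorname{tr}(\phi'(A)E)+\|E\|_F^2.\tag{15}$$

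To see this, apply the scalar inequality to each pair of eigenvalues of $A$ and $A+E$. Then sum, weighting each pair by the squared inner product of its eigenvectors.

Let $\tilde\Lambda_r=\Lambda_r+\eta\lambda\hat J_r$ and $\Pi_r=(I-\tilde\Lambda_r)_+$, so that $\Lambda_{r+1}-\Lambda_r\preceq\eta\lambda\hat J_r+\Pi_r$.

*The cost of clipping.* Take $\phi(a)=(2-a)_+^2$. For $a<1$ we have $\phi(a)-\phi(1)\ge2(1-a)$, and clipping from above leaves $\phi$ unchanged. Therefore

$$\operatorname{tr}\phi(\Lambda_{r+1})\le\operatorname{tr}\phi(\tilde\Lambda_r)-2\operatorname{tr}\Pi_r.$$

Also $\mathbb E\operatorname{tr}(\phi'(\Lambda_r)\hat J_r)=\mathbb E\operatorname{tr}(\phi'(\Lambda_r)J_r)\le0$, and $\phi(\Lambda_1)=0$. Summing (15) over rounds and using Lemma 1 gives

$$\mathbb E\sum_r\operatorname{tr}\Pi_r\lesssim\eta^2RV\le1.\tag{16}$$

*The first bound.* Summation by parts gives

$$\mathcal D(u)\le\frac1\eta+\frac1{2\eta}\sum_r(m_{r+1}-u)^\top(\Lambda_{r+1}-\Lambda_r)(m_{r+1}-u).$$

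Since $m_r$, $m_{r+1}$ and $u$ lie in the unit ball, it follows that

$$\mathcal D(u)\le\frac1\eta+\frac2\eta\sum_r\operatorname{tr}\Pi_r+2\sum_r\|m_{r+1}-m_r\|\,\|\lambda\hat J_r\|_F+\frac\lambda2\sum_r(m_r-u)^\top\hat J_r(m_r-u).$$

The first sum is bounded by (16). The projection is nonexpansive in the $\Lambda_r$-norm and $\Lambda_r\succeq I$, so $\|m_{r+1}-m_r\|\le\eta\|\sum_k\operatorname{avg}_i\hat g_{r,k}^i\|$. By Lemma 1, the second sum has mean $O(\eta TV)$.

In the last sum, write $\lambda\hat J_r=\lambda J_r+Z_r$. The part containing $J_r$ is at most the term subtracted in the lemma. The $Z_r$ are martingale differences, so the rest has expected supremum at most

$$\mathbb E\Big\|\sum_rZ_rm_r\Big\|+\frac12\mathbb E\Big\|\sum_rZ_r\Big\|_F\lesssim\sqrt{Rd/N}.$$

All these terms are $O(1/\eta)$ when $\eta^2TV\le1$.

*The second bound.* Take $\phi(a)=\int_a^\infty(1/\operatorname{clip}(b)-\kappa^{-2})\,db$. This function is nonnegative, its derivative is $1$-Lipschitz, and clipping cannot increase it. Also $\phi(2)\le2\ln\kappa$. Summing (15) gives

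$$\eta\lambda\,\mathbb E\sum_r\operatorname{tr}\big((\Lambda_r^{-1}-\kappa^{-2}I)J_r\big)\le2d\ln\kappa+O(\eta^2RV)\lesssim d\ln(2dH).$$

Now $S_r^2=s^2(\Lambda_r^{-1}-\kappa^{-2}I)+\sigma^2I$ and $s^2/(\eta\lambda)=2\kappa^2\ell/\sqrt d$. By (3), $\sigma^2\operatorname{tr}J_r\le\eta H$. Hence

$$\mathbb E\sum_r\operatorname{tr}(S_r^2J_r)\lesssim\eta T+\kappa^2\ell\sqrt d\,\ln(2dH)\lesssim\eta T+\Gamma.\qquad∎$$

#### 5) Proof of Lemma 5

Fix a device and omit its index. Given $\theta$, the past and the current queries, the vector $U_j^\top w_j$ has density

$$\rho(y)\propto(1-\|y\|^2)_+^{(d-2)/2},\qquad y\in\mathbb R^2.$$

This density is log-concave and continuously differentiable, and its score $\nabla\ln\rho$ has mean zero. Under $\rho$, the variable $\|y\|^2$ has density $\frac d2(1-a)^{d/2-1}$ on $[0,1]$. Thus

$$\mathbb E_\rho\|\nabla\ln\rho\|^2=(d-2)^2\,\frac d2\int_0^1a(1-a)^{d/2-3}\,da=\frac{2d(d-2)}{d-4}\le3d.$$

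The query distribution at step $j$ is $\mathcal G_j$-measurable, so it contributes no factor depending on $\theta$ to the likelihood. The conditional density of $\theta$ given $\mathcal G_k$ is therefore

$$\pi(\theta)\propto e^{-\|\theta\|^2/(2\nu)}\prod_{j<k}\rho(o_j-U_j^\top\theta).$$

The identity $\int\nabla\pi=0$ gives

$$b_k=-\nu\,\mathbb E\Big[\sum_{j<k}U_j(\nabla\ln\rho)(U_j^\top w_j)\ \Big|\ \mathcal G_k\Big].$$

The summands are martingale differences, so $\mathbb E\|b_k\|^2\le3\nu^2dH=3\nu q$. Doob's inequality for the martingale $(b_k)$ proves the first claim.

For the second claim we use the Brascamp–Lieb inequality [18] in this form: a density proportional to $e^{-\|\theta\|^2/(2\nu)}$ times a log-concave function has covariance at most $\nu I$. It applies to every exponential tilt of $\pi$, and so bounds the second derivative of the log moment generating function. For a unit vector $e$ and $\beta>0$, we obtain

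$$\mathbb E[\exp(\beta\langle e,\theta-b_k\rangle)\mid\mathcal G_k]\le\exp(\nu\beta^2/2).$$

Let $c=\mathbb E[\theta1_A\mid\mathcal G_k]/p$. Jensen's inequality, conditionally on $A$, gives

$$\beta\langle e,c-b_k\rangle\le\nu\beta^2/2+\ln(1/p).$$

Optimizing over $e$ and $\beta$ completes the proof. ∎

#### 6) Proof of Lemma 6

The function $p\ln p$ is convex and nonpositive on $[0,1]$, which gives the first two claims. For $D\subseteq A$, its tangent inequality at $p^i(A)$ gives

$$\Phi(A)-\Phi(A\setminus D)\le\mathbb E\big[1_D\big(2+\operatorname{avg}_i\ln p^i(A)\big)\big].\tag{17}$$

The right side is finite because $\mathbb E[1_A|\ln p^i(A)|]\le1/e$.

Let $A^{(0)}=A\cap C$. By (17), $\Phi(A^{(0)})\ge\Phi(A)-2\mathbb P(A\setminus C)$. Define

$$A^{(n+1)}=A^{(n)}\cap\big\{\operatorname{avg}_i\ln p^i(A^{(n)})\ge-2\big\},\qquad A'=\bigcap_nA^{(n)}.$$

On each removed set the integrand in (17) is negative, so $\Phi(A^{(n)})$ is nondecreasing in $n$. Moreover, $p^i(A^{(n)})$ decreases almost surely to $p^i(A')$. Bounded convergence gives $\Phi(A')\ge\Phi(A^{(0)})$. On $A'$ we have $\operatorname{avg}_i\ln p^i(A^{(n)})\ge-2$ for every $n$, and letting $n\to\infty$ proves the last claim. ∎
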